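# Solving Factored Convex Quadratically Constrained Quadratic Semidefinite Programs with Õ(m + N) Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex quadratic semidefinite programs with $N$ scalar unknowns and $m$ convex quadratic constraints, where each quadratic form is given as $\|A_ix\|^2$. Bounds on the data and on the norm of an optimal solution are assumed known. We give a randomized method, in exact real arithmetic, that attains objective error and constraint violation at most $\epsilon$. It uses $\widetilde O(m+N)$ products of a single $A_i$ or $A_i^T$ with a vector in total, and its dependence on $1/\epsilon$ is polylogarithmic. At inverse polynomial accuracy this count is optimal up to logarithmic factors. For explicitly stored factors, the arithmetic cost is nearly linear in their number of nonzeros, plus a term depending only on the dimensions, which is $\widetilde O(N^{2.5+\zeta})$ for $m=O(N)$ and any fixed $\zeta>0$. No constraint qualification or strong convexity is required.

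**Key Words:** Matrix–vector complexity, Method of centers, Quadratic constraints, Quadratic semidefinite optimization

## 1. Introduction

Write $\mathbb S^n$ for the real symmetric matrices of order $n$, with the Frobenius inner product. We identify $\mathbb S^n\times\mathbb R^{n'}$ with $\mathbb R^N$, where $N=n(n+1)/2+n'$, and denote the matrix part of a point $x$ by $X$. This paper concerns the problem

$$
\begin{aligned}
\min\quad & q_0(x)\\
\text{s.t.}\quad & q_i(x)\le 0,\quad i=1,\dots,m,\\
& X\succeq0,
\end{aligned}
\qquad\qquad q_i(x)\equiv\tfrac12\|A_ix\|^2+\langle b_i,x\rangle+c_i. \tag{1.1}
$$

For $n'=0$ this is the convex quadratically constrained quadratic semidefinite program (CQCQSDP) of Sun and Zhang [21], with the operators $Q_i=A_i^TA_i$ given in factored form. For $n=0$ it is a convex quadratically constrained quadratic program.

Factors are at hand in matrix least squares and in the trust-region covariance model of [21]. They are also at hand for any number of weighted trust regions $\|H_i\circ(X-C_i)\|^2\le\epsilon_i$. Our results need the factors and do not cover the case where only the $Q_i$ are available.

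We assume throughout that

$$
\|A_i\|\le1,\quad \|b_i\|\le1,\quad |c_i|\le1,\qquad\text{and (1.1) has an optimal solution of norm at most }1. \tag{1.2}
$$

Here $\|A_i\|$ is the operator norm. Any known bounds can be brought to this form by scaling. For $0<\epsilon\le1/100$, an *$\epsilon$-solution* is a point with $X\succeq0$, with $q_i(x)\le\epsilon$ for $i\ge1$, and with $q_0(x)$ at most $\epsilon$ above the optimal value. A *product* is one multiplication of a vector by one $A_i$ or $A_i^T$. We write $M$ for the total number of rows of the factors, and $\widetilde O$ hides powers of $\log((m+N+M)/\epsilon)$.

Sun and Zhang identified the quadratic constraints as the obstacle to extending earlier methods for quadratic semidefinite programs. Their alternating direction method keeps one copy of the variable for each constraint and performs $m$ ellipsoid projections per iteration. They proved convergence, without a rate. This leaves open how much work on the quadratic constraints is actually necessary.

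Classical polynomial methods also examine every constraint in every iteration. Cutting plane methods [8] need $\widetilde O(N)$ iterations, hence $\widetilde O(mN)$ products, which is as many as it takes to read all the factors. Path-following methods [15, 16] need $\widetilde O(\sqrt{m+n})$ Newton steps. With preconditioners built from sampled rows [20], this gives $\widetilde O(\sqrt{m+n}\,(m+N))$ products. To our knowledge, no published method does better for (1.1).

For linear constraints, partial updating goes back to Karmarkar [9] and has led to much faster algorithms [2, 3, 5]. The extensions of Lee, Song and Zhang [11] and of Liu et al. [13] are designed for constraints that each involve a bounded number of linear forms. The bound of Wei and Ye [24] for second-order cone programs is superquadratic in the total cone dimension, which here is at least $M$. For linear semidefinite programs, see [6, 7, 18, 19]. Of these, Song and Zhang [19] are closest in spirit, since they sample the data so that an iteration costs less than the input size.

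We prove that **$\widetilde O(m+N)$ products suffice** to find an $\epsilon$-solution with high probability under (1.2). Thus for $m\ge N$ the whole computation uses no more products than polylogarithmically many evaluations of the constraints. If the factors are stored as sparse matrices with $\mathrm{nnz}$ nonzeros in all, the method takes

$$
\widetilde O\big(\mathrm{nnz}+\sqrt m\,N^{2+\zeta}+(m+N)N^{\omega-1}\big) \tag{1.3}
$$

arithmetic operations and $\widetilde O(\sqrt{m+n})$ spectral decompositions of order $n$. Here $\omega=2.372$ and $\zeta>0$ is any fixed number. For example, if $m=N$ and $\mathrm{nnz}=N^{2.5}$, then (1.3) is $\widetilde O(N^{2.5+\zeta})$, whereas the path-following bound is $\widetilde O(N^3)$ for evaluating the constraints alone.

Two devices of [21] are retained in a different form: each constraint has its own copy of the variable, and a quadratic operator is replaced by a cheaper majorant. The analysis rests on three further points.

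* The majorant is sampled and is only $1/\mathrm{polylog}$ accurate. Its errors are never corrected, because their sum is a linear function that varies little over the current level set.
* A steep term in the barrier keeps each slack above a floor given by a trace. As a result, a constraint that needs many samples can change only slowly.
* When a constraint is re-evaluated, the correction is spread over as many steps as it took to arise.

We also use the method of centers [15, 17], dyadic update schedules [12], trees of sketches [3], and low-rank updating of a matrix slack [6, 7]. The floors are related to the leverage weights of [10], and high powers were combined with a logarithmic barrier for another purpose in [14].

Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 counts the work. Section 5 gives the lower bound, and Section 6 closes with some remarks.

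## 2. The Algorithm

Put $\epsilon'=\epsilon/10$ and introduce two scalar variables:

$$
\begin{aligned}
\min\quad & f\equiv\epsilon'\xi_0+\xi_1\\
\text{s.t.}\quad & q_0(x)\le\xi_0,\qquad q_i(x)\le\xi_1\ \ (i\ge1),\qquad \xi_1\ge0,\\
& \tfrac12\|(x,\xi_0,\xi_1)\|^2\le18,\qquad X\succeq0 .
\end{aligned} \tag{2.1}
$$

If $q^*$ is the optimal value of (1.1), then $|q^*|\le3$ and the optimal value $f^*$ of (2.1) is at most $\epsilon'q^*$. A feasible point with $f\le f^*+\epsilon'^2$ therefore has $\xi_0\le q^*+\epsilon'$. Since $|\xi_0|\le6$, it also has $\xi_1\le10\epsilon'$. Hence it yields an $\epsilon$-solution.

From now on $x$ denotes the whole variable of (2.1), and $N,m,M$ refer to (2.1). We rename its scalar constraints $q_i(x)\le0$, $i=1,\dots,m$, and set $s_i=-q_i$. Its feasible set $\mathcal F$ has diameter at most 12. Let $x_{\rm in}$ have $X=I/\sqrt n$, $\xi_0=\xi_1=4$, and all other components zero. Then $s_i(x_{\rm in})\ge1$ and $\|\nabla q_i(x_{\rm in})\|\le6$.

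The index 0 is now used for a cut on the objective: $q_0=f-\beta$, $s_0=\beta-f$ and $A_0=0$. The level set is

$$\mathcal K=\{z\in\mathcal F: f(z)\le\beta\}.$$

Let $L=L_0+\lceil2\log_2((m+N+M)/\epsilon)\rceil$, where $L_0$ is a sufficiently large absolute integer. In Sections 2 and 3 the constants in $O(\cdot)$ are absolute and do not depend on $L_0$. Set

$$
\nu=m+n,\quad \gamma=1+\frac N\nu,\quad \delta=L^{-7},\quad\kappa=L^{-8},\quad\theta=L^{-11},\quad\eta=L^{-66},\quad P=L^{13}.
$$

For $i\ge1$, let $T_i$ be one plus the number of rows of $A_i$. For sparse input, delete the zero rows and let $T_i$ be one plus the number of nonzeros instead. With $T=\sum_iT_i$, define

$$w_0=L^{12}\nu,\qquad w_i=1+\nu T_i/T\quad(i\ge1).$$

Then $\sum_{i\ge1}w_i\le2\nu$. Let $J$ be the least power of two with $J^2\ge w_0$.

**The barrier.** Given floors $\sigma_i>0$ for $i\ge1$, and $\sigma_0=0$, we use

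$$
\phi_i=-w_i\log s_i+\frac1L\Big(\frac{\sigma_i}{s_i}\Big)^L,\qquad \psi=-\frac\nu n\log\det X .
$$

If $n=0$, everything involving $\psi$ is omitted. Write

$$
W_i=w_i+(\sigma_i/s_i)^L,\qquad \mathcal W=\sum_{i=0}^mW_i,\qquad \lambda_i=W_i/s_i,\qquad u_i=\nabla q_i/s_i .
$$

With $W_i'=W_i+L(W_i-w_i)$, we have

$$
\nabla\phi_i=W_iu_i,\qquad \nabla^2\phi_i=\lambda_iQ_i+W_i'\,u_iu_i^T .
$$

Define the seminorm $|h|_{i,x}$ by

$$|h|_{i,x}^2=\langle u_i(x),h\rangle^2+\|A_ih\|^2/s_i(x),$$

and let $|y|^*_{i,x}=\sup\{\langle y,h\rangle:|h|_{i,x}\le1\}$. The algorithm never computes this dual quantity. For $B\succeq0$ we write $\|h\|_B^2=\langle h,Bh\rangle$. The seminorm defined by $\nabla^2\psi(X)$ and its dual are denoted by $\|\cdot\|_X$ and $\|\cdot\|_X^*$.

**Lemma 2.1.** *Let $s_i(x)>0$ and $r=|h|_{i,x}\le L^{-2}$. Then $s_i$, $W_i$, $\lambda_i$ and the seminorm $|\cdot|_{i,\cdot}$ change by factors $1+O(Lr)$ between $x$ and $x+h$. Moreover,*

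$$
|\nabla\phi_i(x+h)-\nabla\phi_i(x)-\nabla^2\phi_i(x)h|^*_{i,x}=O(L^2r^2)\,W_i(x).
$$

**Proof.** Omit the index and evaluate unmarked quantities at $x$. Put $a=\langle u,h\rangle$ and $g=Qh/s$. Then $|a|\le r$, $|u|^*\le1$ and $|g|^*\le r$. We have

$$\rho\equiv s(x+h)/s=1-a+O(r^2),\qquad u(x+h)=(u+g)/\rho,$$

which gives the first assertion. Next,

$$
\nabla\phi(x+h)=\big(w\rho^{-1}+(W-w)\rho^{-L-1}\big)(u+g)=\big(W+W'a+O(L^2r^2)W\big)(u+g).
$$

Subtracting $\nabla\phi+\nabla^2\phi\,h=W(u+g)+W'au$ gives the second. □

**The local models.** The algorithm runs in $P$ phases. Each phase has stages $k=0,\dots,J$, with iterates $x^k$, and keeps $\beta$ and the floors fixed. Constraint $i$ stores the time $t_i$ of its last refresh, a copy $z_i=x^{t_i}$, a pending correction $d_i$, and an integer duration $\ell_i$. Its model gradient is

$$
y_i^k=\nabla\phi_i(z_i)+\nabla^2\phi_i(z_i)(x^k-z_i)+\Big(1-\frac{k-t_i}{\ell_i}\Big)_+d_i . \tag{2.2}
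$$

To *refresh* $i$ at time $k$ means to evaluate (2.2) and then set

$$
d_i\leftarrow y_i^k-\nabla\phi_i(x^k),\qquad \ell_i\leftarrow k-t_i,\qquad z_i\leftarrow x^k,\qquad t_i\leftarrow k. \tag{2.3}
$$

This takes $O(1)$ products and leaves $y_i^k$ unchanged. The vector $y_i^k$ is not computed at any other time. Put

$$\pi_k=\sum_{i:\ k-t_i<\ell_i}d_i/\ell_i .$$

A *window* is an interval $[k-l,k]$ with $1\le k<J$, where $l$ is a power of two dividing $k$. Constraint $i$ is *eligible* for this window if $t_i\le k-l$ just before the refreshes at time $k$.

**The majorant.** Let $\lambda_i^k$ be the value of $\lambda_i(z_i)$ at stage $k$, and let

$$S_k=\sum_i\lambda_i^kQ_i .$$

This matrix is too expensive to form, so we sample it with the help of a matrix $R\succ0$ that is fixed during each phase.

Let $C^TC=R^{-1}$, and let $\Gamma$ have $L^2$ rows of fresh independent $\mathcal N(0,L^{-2})$ entries. The *score* of a row $a^T$ of $A_i$ is $\hat\tau(a)=2\|\Gamma Ca\|^2$, and $\hat\tau_i$ is the sum of the scores of the rows of $A_i$. All scores for $A_i$ are obtained from $L^2$ products. A *sample of $Q_i$* is the matrix $(\hat\tau_i/\hat\tau(a))aa^T$, where the row $a^T$ is drawn with probability $\hat\tau(a)/\hat\tau_i$. Fetching the row takes one product, or $O(N)$ operations for sparse input.

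For $1\le k<J$, let $l_k$ be the largest power of two dividing $k$, and put $k^-=k-l_k$. We use the conventions $l_0=J$, $\lambda_i^{0^-}=0$ and $S_{0^-}=0$. The chain $\mathcal C(k)=\{k,k^-,k^{--},\dots,0\}$ has at most $L$ elements.

**Algorithm 2.2. The Sampled Majorant at Stage $k<J$**

*Step 1.* Put $\mu_i=\lambda_i^k-\lambda_i^{k^-}$. Whenever $\mu_i\hat\tau_i\ne0$, let $\widehat Q_i$ be the mean of $\lceil L^2\eta^{-2}|\mu_i|\hat\tau_i\rceil$ fresh independent samples of $Q_i$. Otherwise let $\widehat Q_i=0$.

*Step 2.* Set

$$
E_k=\sum_i(\mu_i+\eta|\mu_i|)\widehat Q_i,\qquad \widehat S_k=3L\eta R+\sum_{j\in\mathcal C(k)}E_j .
$$

**Algorithm 2.3. The Sampled Method of Centers for CQCQSDP**

*Step 0.* Set $x^0=x_{\rm in}$, $\beta=f(x_{\rm in})+L^{12}$, $\sigma_i=1$ for $i\ge1$, $R=\nu I$ and $v_0=0$. For all $i$ set $z_i=x^0$, $t_i=0$, $d_i=0$ and $\ell_i=J$. Compute the scores.

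Each of the $P$ phases consists of Steps 1–3 for $k=0,\dots,J-1$, followed by Step 4.

*Step 1.* Obtain $\widehat S_k$ from Algorithm 2.2. Choose $\bar X^k$ with $e^{-1/50}\bar X^k\preceq X^k\preceq e^{1/50}\bar X^k$, by the rule in Lemma 4.4. Put

$$B_k=\widehat S_k+\sum_iW_i'(z_i)\,u_i(z_i)u_i(z_i)^T+\nabla^2\psi(\bar X^k).$$

*Step 2.* Set

$$
\Delta_k=B_k^{-1}(\pi_k-v_k),\qquad x^{k+1}=x^k+\Delta_k,
$$

$$
v_{k+1}=\nabla\psi(x^{k+1})-\nabla\psi(x^k)-\nabla^2\psi(\bar X^k)\Delta_k .
$$

*Step 3.* If $k+1<J$, refresh once each $i$ that is eligible for some window $[j,k+1]$ with $|x^{k+1}-x^j|_{i,z_i}>\delta$.

*Step 4.* Evaluate all $y_i^J$. Replace $R$ by $R+\widehat S_{J-1}$ and recompute the scores. Then set

$$
\beta\leftarrow\beta-\theta s_0(x^J),\qquad \sigma_i\leftarrow(1-3\theta)\sigma_i\quad\text{for each } i \text{ with }\hat\tau_i\le\gamma\sigma_i/2 .
$$

Refresh every $i$ by (2.3), using the value $y_i^J$ just computed and the new $\phi_i$. Begin the next phase with $x^0=x^J$, $v_0=v_J$, $t_i=0$ and $\ell_i=J$.

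The output is the last iterate. Stage $J$ refers to the state just before Step 4. The algorithm stops with failure if an operation is undefined.

## 3. Convergence Results

Let $\tau_i=\operatorname{tr}(R^{-1}Q_i)$.

**Proposition 3.1.** *With probability at least $1-\epsilon/2$, all the scores and majorants computed by the algorithm satisfy*

$$
\|a\|^2_{R^{-1}}\le\hat\tau(a)\le3\|a\|^2_{R^{-1}},\qquad\text{hence}\qquad\tau_i\le\hat\tau_i\le3\tau_i, \tag{3.1}
$$

$$
L\eta R\ \preceq\ \widehat S_k-S_k\ \preceq\ 5L\eta R+4\eta\sum_{j\in\mathcal C(k)}S_j . \tag{3.2}
$$

**Proof.** We bound the probability of a first failure, conditionally on the past. The chi-square tail bound gives, for every fixed vector $h$,

$$
\Pr\Big[\tfrac12\|h\|^2\le\|\Gamma h\|^2\le\tfrac32\|h\|^2\Big]\ge1-2e^{-L^2/32}. \tag{3.3}
$$

This accounts for (3.1).

At stage $k$, let $F_\pm=\sum_{\pm\mu_i>0}|\mu_i|Q_i$, and define $\widehat F_\pm$ in the same way from the $\widehat Q_i$. By (3.1), a sample of $Q_i$ has mean $Q_i$ and is bounded above by $\hat\tau_iR$. Thus $\widehat F_\pm$ is a sum of independent positive semidefinite terms, each bounded above by $\eta^2L^{-2}R$.

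We use the matrix Chernoff bound [22]. If independent positive semidefinite matrices of order $N$ have norms at most $b$ and their means sum to $I$, then for $0<t\le1$ their sum is within $t$ of $I$ except with probability $2Ne^{-t^2/(3b)}$. Add $R$, split into $L^2\eta^{-2}$ equal deterministic terms, and conjugate by $(F_\pm+R)^{-1/2}$. This gives

$$-\tfrac\eta2(F_\pm+R)\preceq\widehat F_\pm-F_\pm\preceq\tfrac\eta2(F_\pm+R),$$

except with probability $4Ne^{-L^2/12}$.

Now $E_k=(1+\eta)\widehat F_+-(1-\eta)\widehat F_-$ and $F_+-F_-=S_k-S_{k^-}$, while $F_++F_-\preceq S_k+S_{k^-}$. Therefore

$$-2\eta R\preceq E_k-(S_k-S_{k^-})\preceq2\eta(S_k+S_{k^-}+R).$$

Summing over the chain gives (3.2). There are $2^{O(L)}$ events in all, so a union bound completes the proof. □

In the rest of this section we assume (3.1) and (3.2). Then $B_k\succ0$, and with the copies of stage $k$,

$$
\sum_iW_i(z_i)\,|h|^2_{i,z_i}+\|h\|^2_{\bar X^k}\le\|h\|^2_{B_k}. \tag{3.4}
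$$

The matrix $R$ only increases, so each $\tau_i$ only decreases. Initially $\tau_i\le N/\nu$, and the rule in Step 4 then gives

$$\tau_i\le\gamma\sigma_i\quad\text{at all times.} \tag{3.5}$$

Call a step *short* if $\|\Delta_k\|_{B_k}\le\delta$.

**Proposition 3.2.** *Suppose that all steps preceding stage $k$, including those of earlier phases, are short. Then at stage $k$:*

*(i) $X^k\succ0$ and $\|v_k\|^*_{X^k}\le\delta/10$. For all $i$, $s_i(x^k)>0$ and $|x^k-z_i|_{i,z_i}\le3L\delta$.*

*(ii) For all $i$, $|d_i|^*_{i,z_i}\le\kappa W_i(z_i)$ and $|y_i^k-\nabla\phi_i(x^k)|^*_{i,x^k}\le\kappa W_i(x^k)$.*

*(iii) If $k<J$, then $\|\pi_k\|^2_{B_k^{-1}}\le\kappa^2\big(\mathcal W(x^0)/J^2+O(L)\big)$.*

**Proof.** (i) For $k<J$, the interval $[t_i,k]$ splits into at most $2L$ windows. Constraint $i$ was eligible for each of them and none caused a refresh. Hence $|x^k-z_i|_{i,z_i}\le2L\delta$. By (3.4), one more short step adds at most $\delta$. The bound $3L\delta$ therefore also holds just before each refresh and at stage $J$. Lemma 2.1 shows that the slacks stay positive, and Step 4 only multiplies $s_0(x^J)$ by $1-\theta$.

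Since $\nu/n\ge1$, the function $\psi$ is self-concordant [16]. A step of local length $r<1$ therefore stays in its domain, changes local norms by at most a factor $(1-r)^{-1}$, and has gradient remainder of dual norm at most $r^2/(1-r)$. For a short step, $r\le e^{1/50}\delta$. The Hessians at $X^j$ and $\bar X^j$ agree within a factor $e^{1/25}$, so

$$\|v_{j+1}\|^*_{X^{j+1}}\le(e^{1/25}-1)e^{1/50}\delta+O(\delta^2)\le\delta/10 .$$

(ii) Fix $i$ and put $\Theta=|d_i|^*_{i,z_i}/W_i(z_i)$. Consider a refresh made $\ell'$ steps after the previous one, when the stored duration is $\ell$. The new correction has three parts:

* the old correction multiplied by $(1-\ell'/\ell)_+$;
* a Taylor remainder, of relative size $O(L^4\delta^2)=O(L^{-10})$ by Lemma 2.1;
* in Step 4 only, the change of $\nabla\phi_i$ caused by the new parameters, of relative size $O(L\theta)=O(L^{-10})$.

The seminorm and $W_i$ change by factors $1+O(L^{-5})$. Consequently

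$$
\Theta_{\rm new}\le\exp\big(L^{-4}-\ell'/\ell\big)\,\Theta+O(L^{-10}). \tag{3.6}
$$

Within a phase, the value $\ell'$ at one refresh is the value $\ell$ at the next, and all these values lie in $[1,J]$. Over $j$ consecutive refreshes, the product of the ratios $\ell'/\ell$ is thus at least $1/J$. Since $t\ge1+\log t$, their sum is at least $j-L$. So the product of the corresponding multipliers in (3.6) is at most

$$\exp\big(jL^{-4}-(j-L)_+\big).$$

This quantity is always at most 2, and its sum over $j\ge0$ is $O(L)$.

Over a complete phase, including the refresh in Step 4, the values $\ell'$ add up to $J$. The ratios then sum to at least $\max\{1,j-L\}$, and the product of the multipliers is at most $1/2$. Hence

$$\Theta_{\rm end}\le\tfrac12\Theta_{\rm start}+O(L^{-9}),$$

while inside the phase $\Theta\le2\Theta_{\rm start}+O(L^{-9})$. Initially $\Theta=0$, so $\Theta=O(L^{-9})$ throughout. Both bounds in (ii) now follow from (2.2) and Lemma 2.1.

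(iii) By (ii), (3.4) and the Cauchy–Schwarz inequality,

$$\|\pi_k\|^2_{B_k^{-1}}\le\kappa^2\sum_{i:\ k-t_i<\ell_i}W_i(z_i)/\ell_i^2 .$$

The indices with $t_i=0$ contribute at most $\mathcal W(x^0)/J^2$ to the sum.

For any other index in the sum, let $z_i'$ be its previous copy. That copy was in use during the steps $j\in[t_i-\ell_i,t_i)$, and the refresh rule gives $\sum_j|\Delta_j|_{i,z_i'}>\delta$ over these steps. Also $k-j<2\ell_i$ and $W_i(z_i)\le2W_i(z_i')$. Thus

$$
\frac{\delta^2W_i(z_i)}{\ell_i^2}\le\frac2{\ell_i}\sum_jW_i(z_i')|\Delta_j|^2_{i,z_i'}\le\sum_j\frac4{k-j}\,W_i(z_i')|\Delta_j|^2_{i,z_i'} .
$$

Sum over $i$ and apply (3.4) at each stage $j$. These indices contribute at most $4\sum_{j<k}1/(k-j)=O(L)$. □

The algorithm does not keep the total model gradient near zero. Define

$$e_k=\sum_iy_i^k+\nabla\psi(x^k)-v_k .$$

Refreshes and Step 4 leave $e_k$ unchanged, and Step 2 gives

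$$
e_{k+1}-e_k=(B_k-\widehat S_k+S_k)\Delta_k-\pi_k+v_k=-(\widehat S_k-S_k)\Delta_k . \tag{3.7}
$$

For $z\in\mathcal K$ with positive slacks, put

$$
G(z)=w_0\log\frac{\beta-f^*}{s_0(z)}+\frac1L\sum_{i=1}^m\Big(\frac{\sigma_i}{s_i(z)}\Big)^L .
$$

Both parts are nonnegative, so

$$\mathcal W(z)\le w_0+2\nu+LG(z). \tag{3.8}$$

**Proposition 3.3.** *Under the hypothesis of Proposition 3.2, every $z\in\mathcal K$ satisfies*

$$
\|z-x^k\|^2_{S_k}=O\big(\mathcal W(x^k)+|\langle e_k,z-x^k\rangle|\big). \tag{3.9}
$$

*If all slacks of $z$ are positive, then also*

$$
G(x^k)\le G(z)+6\nu+3\kappa^2\mathcal W(x^k)+|\langle e_k,z-x^k\rangle| . \tag{3.10}
$$

**Proof.** Write $x=x^k$ and $h=z-x$, and set

$$\rho_i=s_i(z)/s_i(x)\ge0,\qquad \chi_i=\|A_ih\|^2/(2s_i(x)).$$

Since $q_i$ is quadratic, $\langle u_i(x),h\rangle=1-\rho_i-\chi_i$. Hence $|h|_{i,x}\le|1-\rho_i|+\chi_i+\sqrt{2\chi_i}$. Proposition 3.2(ii) and the inequality $\kappa\sqrt{2\chi_i}\le\chi_i/4+2\kappa^2$ give

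$$
\langle y_i^k,h\rangle\le W_i(x)\big(\vartheta(\rho_i)-\chi_i/2+2\kappa^2\big),\qquad \vartheta(\rho)\equiv1-\rho+\kappa|1-\rho| .
$$

Let $Z$ be the matrix part of $z$, and put $t=\operatorname{tr}(X^{-1}Z)\ge0$. Then $\|h\|_X\le\sqrt{\nu/n}\,(t+\sqrt n)$, and so

$$\langle\nabla\psi(x)-v_k,h\rangle\le\frac\nu n(n-t)+\sqrt{\frac\nu n}\,(t+\sqrt n)\le2\nu .$$

Adding these bounds, we obtain

$$
\langle e_k,h\rangle+\tfrac12\sum_iW_i(x)\chi_i\le\sum_iW_i(x)\vartheta(\rho_i)+2\kappa^2\mathcal W(x)+2\nu . \tag{3.11}
$$

Now $\vartheta\le2$ and $\nu\le\mathcal W(x)$. By Lemma 2.1, $\|h\|^2_{S_k}\le4\sum_iW_i(x)\chi_i$. This proves (3.9).

For $c=1\pm\kappa$, the maximum of $c(1-\rho)+\log\rho$ over $\rho>0$ is $c-1-\log c\le\kappa^2$. Therefore

$$\vartheta(\rho)\le-\log\rho+\kappa^2\le(\rho^{-L}-1)/L+\kappa^2 .$$

In (3.11), apply the first of these bounds to the weight $w_0$ and the second to the weights $(\sigma_i/s_i(x))^L$. Apply $\vartheta\le2$ to the weights $w_i$ with $i\ge1$. The result is (3.10). □

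**Theorem 3.4.** *Suppose (3.1) and (3.2) hold. Then Algorithm 2.3 is well defined, every step is short, and $\mathcal W(x^k)=O(J^2)$ at every stage. Its output is feasible for (2.1) and has $f\le f^*+\epsilon'^2$.*

**Proof.** Let $e_{\rm in}$ be the initial value of $e_k$. At the start $w_0/s_0=\nu$ and $\|\nabla\psi\|=\nu$, and $\|\nabla\phi_i\|=O(w_i)$ for $i\ge1$. Hence $\|e_{\rm in}\|=O(\nu)$. Also $G(x_{\rm in})=O(\nu)$.

We show by induction over the stages that all preceding steps are short and that

$$
|\langle e_k-e_{\rm in},h\rangle|\le\nu\qquad\text{for all }h\in\mathcal K-\mathcal K . \tag{3.12}
$$

Both statements are trivial at the first stage. Assume them up to the current stage.

*Bounding the weights.* Let $G^*$ be the infimum of $G$ in a given phase. By (3.12), the terms involving $e_k$ in Proposition 3.3 are $O(\nu)$. So (3.8) and (3.10) give

$$
(1-3L^{-15})\,G(x^k)\le G^*+O(\nu). \tag{3.13}
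$$

Consider a completed phase with last iterate $x$, and mark the quantities of the next phase by a plus sign. Let $x^*$ be optimal for (2.1), and put

$$z=(1-2\theta)x+2\theta x^*,\qquad \alpha=\frac{s_0(x)}{\beta-f^*},\qquad \alpha_+=\frac{\beta_+-f(z)}{\beta_+-f^*}.$$

Then

$$1-\alpha_+=\frac{(1-2\theta)(1-\alpha)}{1-\theta\alpha}\le(1-\theta)(1-\alpha).$$

Thus $\alpha_+\ge\theta+(1-\theta)\alpha\ge\alpha^{1-\theta}$. The logarithmic part of $G_+(z)$ is therefore at most $1-\theta$ times that of $G(x)$.

By concavity, $s_i(z)\ge(1-2\theta)s_i(x)$ for $i\ge1$. If the floor $\sigma_i$ is lowered, the corresponding term of $G$ is also multiplied by at most $1-\theta$. If it is kept, the term at most doubles, and (3.1) gives $\sigma_i\le6\operatorname{tr}(R_+^{-1}Q_i)/\gamma$. Using $t^L\le(1+t^L)t$ and $R_+\succeq S_{J-1}$, we find

$$
\sum_{\text{kept}}\Big(\frac{\sigma_i}{s_i(x)}\Big)^L\le\sum_{\text{kept}}\lambda_i(x)\sigma_i\le\frac{12}\gamma\operatorname{tr}(R_+^{-1}S_{J-1})\le\frac{12N}\gamma\le12\nu .
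$$

Together with (3.13), this yields

$$G_+^*\le(1-\theta)G(x)+O(\nu)\le(1-\theta/2)G^*+O(\nu).$$

Hence $G^*=O(\nu/\theta)$ in every phase so far. By (3.13), (3.8) and (3.9), at every stage so far,

$$
G(x^k)=O(L^{11}\nu),\qquad \mathcal W(x^k)=O(J^2),\qquad \|h\|^2_{S_k}=O(J^2)\quad(h\in\mathcal K-\mathcal K). \tag{3.14}
$$

If the current stage is $J$, the induction passes to the next phase at once, because Step 4 preserves $e_k$ and shrinks $\mathcal K$. Suppose now that the current stage is $k<J$.

*The next step is short.* Proposition 3.2 and (3.14) give

$$\|\Delta_k\|_{B_k}\le O(\kappa\sqrt L)+e^{1/50}\delta/10\le\delta .$$

*The accumulated error stays small.* Fix $h\in\mathcal K-\mathcal K$. The level sets are nested, so the last bound in (3.14) applies to this $h$ at all earlier stages too. By (3.2), each update of $R$ satisfies

$$\|h\|^2_{R_+}\le(1+5L\eta)\|h\|_R^2+O(J^2).$$

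Initially $\|h\|_R^2=O(\nu)$, so $\|h\|^2_R=O(PJ^2)$ in every phase so far. Applying (3.2) again, at every stage $j$ so far,

$$\|h\|^2_{\widehat S_j-S_j}=O(L\eta PJ^2).$$

Moreover $0\preceq\widehat S_j-S_j\preceq B_j$, so $\|\Delta_j\|_{\widehat S_j-S_j}\le1$. Summing (3.7) over at most $PJ$ steps gives

$$
|\langle e_{k+1}-e_{\rm in},h\rangle|=O\big(\sqrt{L\eta P^3}\,J^2\big)=O(\nu/L)\le\nu .
$$

This completes the induction.

Finally, (3.14) gives $G(x^J)\le w_0/2$, so $s_0(x^J)\ge(\beta-f^*)/2$ in every phase. Step 4 therefore multiplies $\beta-f^*$ by at most $1-\theta/2$. After $P$ phases,

$$f-f^*\le\beta-f^*=O(L^{12})\,e^{-L^2/2}\le\epsilon'^2 .\qquad\square$$

## 4. Complexity Results

We count exact real arithmetic operations, comparisons, square roots, logarithms and scalar random draws at unit cost. Spectral decompositions of order $n$ are counted separately. In the four statements preceding Theorem 4.5 we continue to assume (3.1) and (3.2). Note that

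$$P=\widetilde O(1),\qquad J^2=\widetilde O(\nu),\qquad \gamma J^2=\widetilde O(m+N).$$

The *weight* of a refresh is the value of $W_i(z_i)$ just before it.

**Lemma 4.1.** *For a window of length $l$ with displacement $h=x^k-x^{k-l}$,*

$$\sum_{i\ \mathrm{eligible}}W_i(z_i)|h|^2_{i,z_i}\le l^2\delta^2 .$$

*The refreshes caused by this window and by all windows inside it have total weight at most $2l^2$.*

**Proof.** The copy of an eligible constraint is constant during the window. The first bound therefore follows from the Cauchy–Schwarz inequality and (3.4). It shows that the window causes refreshes of total weight at most $l^2$. The windows inside it, itself included, contribute at most $\sum_{j\ge0}2^j(l/2^j)^2=2l^2$. □

**Proposition 4.2.** *Except with probability $\epsilon/2$, all executions of Step 3 can be carried out exactly with $\widetilde O(m+N)$ products and $\widetilde O(T+(m+N)N)$ arithmetic operations. For sparse input, the latter bound includes the cost of the products.*

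**Proof.** Let $C_i$ be the matrix obtained by appending the row $u_i(z_i)^T$ to $A_i/\sqrt{s_i(z_i)}$, so that $|h|_{i,z_i}=\|C_ih\|$. At the start, draw independent matrices $\Gamma_i$ with $L^2$ rows of $\mathcal N(0,L^{-2})$ entries. After $L^2$ initial products with $A_i^T$, the sketch $\Gamma_iC_i$ can be recomputed at any refresh in $\widetilde O(N)$ operations.

Place the constraints at the leaves of a balanced binary tree. At each node $I$, store $\Sigma_I=\sum_{i\in I}\Gamma_iC_i$. For a window with displacement $h$, descend from the root through the nodes with $\|\Sigma_Ih\|^2>\delta^2/2$. At each eligible leaf that passes this test, evaluate $|h|_{i,z_i}$ exactly and apply the rule of Step 3.

The run of Algorithm 2.3 with the exact rule does not depend on the $\Gamma_i$. We may therefore apply (3.3) and a union bound to that run. Except with probability $\epsilon/2$, for every node and window,

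$$\tfrac12\sum_{i\in I}|h|_{i,z_i}^2\le\|\Sigma_Ih\|^2\le\tfrac32\sum_{i\in I}|h|_{i,z_i}^2 .$$

On this event the search misses no refresh, so the two runs coincide.

Consider a window of length $l$. A node that passes the test either contains an ineligible leaf, or has only eligible leaves and satisfies $\sum_{i\in I}|h|^2_{i,z_i}>\delta^2/3$. An ineligible leaf was refreshed by a window inside the present one. By Lemma 4.1, only $O(l^2)$ nodes pass on each level, and the leaves evaluated exactly have total weight at most $3l^2$.

The squared lengths of the windows of a phase sum to at most $2J^2$. The tree therefore costs $\widetilde O(\nu N)$ operations in all, and the exact evaluations have total weight $\widetilde O(\nu)$. Since $W_i\ge1+\nu T_i/T$, there are $\widetilde O(\nu)$ evaluations, and the corresponding numbers $T_i$ sum to $\widetilde O(T)$. An evaluation or refresh takes $O(1)$ products and $O(T_i+N)$ operations.

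Finally, $\pi_k$ changes only when a correction is created, replaced or expires. Each such event costs $O(N)$ operations. □

**Proposition 4.3.** *Algorithm 2.2 draws $\widetilde O(\gamma l_k^2)$ samples at stage $k$. For $1\le k<J$, apart from the change in $\nabla^2\psi(\bar X^k)$, the matrix $B_k-B_{k-1}$ is a sum of $\widetilde O(\gamma l_k^2)$ explicitly known rank-one terms.*

**Proof.** By Theorem 3.4, $(\sigma_i/s_i(z_i))^L=O(J^2)\le2^L$. Thus $\sigma_i\le2s_i(z_i)$, and (3.1) and (3.5) give

$$\lambda_i(z_i)\,\hat\tau_i\le6\gamma W_i(z_i). \tag{4.1}$$

For $k=0$, the claim follows from $\mathcal W(x^0)=O(J^2)$.

For $k\ge1$, $\mu_i$ vanishes unless $i$ was refreshed at some time in $(k^-,k]$. All such refreshes are caused by windows inside $[k^-,k]$, so their total weight is at most $2l_k^2$. For such an $i$, the value of $W_i(z_i)$ at stage $k^-$ is the weight of its first refresh. Its value at stage $k$ is at most twice the weight of its last refresh. The sample bound now follows from (4.1).

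Passing from $\widehat S_{k-1}$ to $\widehat S_k$ adds $E_k$ and removes those $E_j$ with $j\in\mathcal C(k-1)$ and $j>k^-$. The lengths $l_j$ of these indices sum to less than $l_k$. In addition, at most $2l_k^2$ of the terms $W_i'u_iu_i^T$ change. This proves the second claim. □

The next lemma adapts the slack updating rule and potential of Jiang et al. [7]. It is applied to the Hessian as in [6].

**Lemma 4.4.** *The matrices $\bar X^k$ can be chosen with one spectral decomposition and $O(N^2)$ operations per step so that each change of $\nabla^2\psi(\bar X^k)$ is a sum of $r\le N$ explicitly known rank-one terms, and $\sum\sqrt r=\widetilde O(\sqrt N)$ over the whole run.*

**Proof.** Start with $\bar X=X_{\rm in}$. Given a new $X$, use one spectral decomposition to write $\bar X=VV^T$ and $X=VDV^T$ with $D$ diagonal. Let $a_1\ge\dots\ge a_n$ be the numbers $|\log D_{jj}|$ in decreasing order, and put $a_j=0$ for $j>n$.

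If $a_1>1/50$, there is a power of two $b\le n$ with $a_b-a_{2b}\ge1/(50L)$. Rescale the columns of $V$ belonging to the largest $\min\{2b,n\}$ values so that these values become zero, and redefine $\bar X=VV^T$. Repeat until $a_1\le1/50$.

Each repetition decreases $\Psi=\sum_ja_j/\sqrt j$ by at least

$$\sum_{j\le b}(a_j-a_{j+2b})/\sqrt j\ge\sqrt b/(50L).$$

To bound the increase of $\Psi$ we use the Gelfand–Naimark theorem [1, Theorem III.4.5]. For nonsingular $F$ and $F'$, it says that $\log\mathbf s(FF')-\log\mathbf s(F)$ is majorized by $\log\mathbf s(F')$, where $\mathbf s$ lists the singular values in decreasing order. Take $F=\bar X^{-1/2}(X^k)^{1/2}$ and $F'=(X^k)^{-1/2}(X^{k+1})^{1/2}$. A short step then moves the vector $(a_j)$ by at most $2\delta\sqrt{n/\nu}$ in Euclidean norm. It therefore increases $\Psi$ by $\widetilde O(\sqrt{n/\nu})$.

Let $c$ be the number of columns rescaled in a step. Summing over all $PJ$ steps gives $\sum\sqrt c=\widetilde O(\sqrt n)$. Finally,

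$$\nabla^2\psi(\bar X)[H,H]=\frac\nu n\sum_{j,j'}(V^{-1}HV^{-T})_{jj'}^2 .$$

Rescaling $c$ columns changes the coefficients of $r\le\min\{cn,N\}$ distinct squares. Each of the corresponding linear forms can be written down in $O(N)$ operations. Hence $\sum\sqrt r=\widetilde O(n)=\widetilde O(\sqrt N)$. □

We also need a bound for rectangular matrix multiplication. Let $\omega(t)$ be the exponent of multiplication with dimensions $N,N^t,N$, in any order. This function is convex, and [23] gives $\omega(0.3)=2$ and $\omega(1)<2.372=\omega$. Hence $\omega(t)<\omega-(1-t)/2$ on $[0.3,1]$, with a uniform margin. For $1\le r\le N$ and fixed $\zeta>0$, a product with dimensions $N,r,N$ therefore costs $O(N^{2+\zeta}+\sqrt r\,N^{\omega-1/2})$.

It follows that a positive definite matrix and its inverse can be updated after $r$ rank-one changes in

$$O\big(N^{2+\zeta}+\sqrt r\,N^{\omega-1/2}+rN^{\omega-1}\big) \tag{4.2}$$

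operations. One uses the Woodbury formula when $r\le N$, and forms and inverts the new matrix when $r>N$.

We can now prove the main result.

**Theorem 4.5.** *Assume (1.2), and fix $\zeta>0$. With probability at least $1-\epsilon$, Algorithm 2.3 yields an $\epsilon$-solution of (1.1). It uses $\widetilde O(\sqrt{m+n})$ spectral decompositions of order $n$ and the following additional work.*

*(a) If the factors are accessible only through products, it uses $\widetilde O(m+N)$ products and*

$$\widetilde O\big(M+\sqrt m\,N^{2+\zeta}+(m+N)N^{\omega-1}\big)$$

*arithmetic operations.*

*(b) If the factors are given as sparse matrices, it uses*

$$\widetilde O\big(\mathrm{nnz}+\sqrt m\,N^{2+\zeta}+(m+N)N^{\omega-1}\big)$$

*arithmetic operations in all.*

**Proof.** Correctness follows from Proposition 3.1, Theorem 3.4, Proposition 4.2 and the discussion after (2.1). Passing from (1.1) to (2.1) does not affect the stated bounds. On the failure event we stop the algorithm when it exceeds them.

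The scores and the refreshes in Step 4 take $O(L^2)$ products per constraint and phase. Step 3 is covered by Proposition 4.2. In each phase,

$$\sum_{k<J}l_k^2=O(J^2),\qquad\sum_{k<J}l_k=O(JL).$$

By Proposition 4.3, the total number of sampled rows is $\widetilde O(\gamma J^2)=\widetilde O(m+N)$. This proves the bound on products. The arithmetic for these tasks is $\widetilde O(T+(m+N)N)$. For sparse input this includes the products, because a sampled row is read directly.

It remains to count the dense linear algebra. Once per phase we form $R$ and $B_0$, factor $R$, and invert $B_0$. This costs $\widetilde O((m+N)N^{\omega-1})$.

Within a phase we maintain $B_k^{-1}$ by (4.2). By Proposition 4.3 and Lemma 4.4, the numbers $r$ of rank-one changes satisfy

$$\sum\sqrt r=\widetilde O\big(\sqrt{m+N}\big),\qquad\sum r=\widetilde O(m+N)$$

over the whole run. Given the inverse, Step 2 costs $O(N^2)$. The $PJ=\widetilde O(\sqrt{m+n})$ steps therefore cost

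$$\widetilde O\big(\sqrt{m+n}\,N^{2+\zeta}+(m+N)N^{\omega-1}\big).$$

We may assume $\zeta\le0.1$, in which case $\sqrt n\,N^{2+\zeta}=O(N^{9/4+\zeta})=O(N^\omega)$. Finally, $T=m+M$ in case (a) and $T=m+\mathrm{nnz}$ in case (b). □

## 5. A Lower Bound

We use the following weak form of the lower bound of Braverman, Hazan, Simchowitz and Woodworth [4]. There is an absolute constant $a\ge1$ with the following property. Suppose that a randomized algorithm, for every $b$ and every symmetric $A$ with $N^{-a}I\preceq A\preceq I$, returns with probability at least $0.9$ a point $y$ satisfying

$$\|y-A^{-1}b\|\le N^{-a}\|A^{-1}b\| .$$

Then it needs at least $N/\operatorname{polylog}N$ products with $A$ in the worst case.

In this section $m$ and $N$ refer again to (1.1).

**Theorem 5.1.** *Let $m,N\ge2$ and $\epsilon\le N^{-6a-1}/100$. Consider a randomized algorithm that finds an $\epsilon$-solution with probability at least $0.9$ for all instances of (1.1) with given dimensions that satisfy (1.2). In the worst case it needs $\Omega(m+N/\operatorname{polylog}N)$ products. This holds even for instances with $M\le m+N$.*

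**Proof.** Fix a unit vector $u$ whose matrix part is positive semidefinite. Minimize $-\langle u,x\rangle$ subject to $X\succeq0$ and

$$\langle u,x\rangle\le1,\qquad \tfrac12\|A_ix\|^2\le\tfrac18\quad(i=2,\dots,m),$$

where each $A_i$ is either the zero row or $u^T$.

If all these $A_i$ vanish, an $\epsilon$-solution has $\langle u,x\rangle\ge0.99$. Otherwise it has $\langle u,x\rangle<0.6$. The algorithm must distinguish the all-zero instance from each instance with a single nonzero $A_i$. On the all-zero instance it must therefore query each $A_i$ with probability at least $0.8$. This requires $\Omega(m)$ products.

Next take $A$ and $b\neq0$ as above, and scale $b$ so that $\|b\|=N^{-a-1/2}/4$. Let $\bar x$ have matrix part $I/(2\sqrt n)$ and all other components zero. Make the scalar constraints trivial, and let

$$q_0(x)=\tfrac12\|Ax\|^2-\langle A(A\bar x+b),x\rangle .$$

Its linear term is obtained from two products. The minimizer $x^*=\bar x+A^{-1}b$ has norm at most 1 and a positive semidefinite matrix part, so (1.2) holds. An $\epsilon$-solution satisfies

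$$\|x-x^*\|\le N^a\sqrt{2\epsilon}\le N^{-a}\|b\|\le N^{-a}\|A^{-1}b\| .$$

The result of [4] applies to $y=x-\bar x$. Taking the larger of the two lower bounds proves the theorem. □

## 6. Concluding Remarks

Under (1.2), with polynomially many rows and sufficiently small inverse polynomial accuracy, the randomized matrix–vector complexity of the factored problem (1.1) is $m+N$ up to logarithmic factors. This is the cost of checking every constraint once and solving one linear system. In this measure, the interaction of the quadratic constraints with each other and with the semidefinite cone adds only logarithmic factors.

The arithmetic bounds improve with matrix multiplication. With the recent exponents $\omega(1)\le9/4$ and $\omega(1/2)=2$ used in [19], the same convexity argument allows $\omega=9/4+\zeta$ in Theorem 4.5.

These are complexity results in exact arithmetic. We have not analyzed rounding errors or run experiments, and the powers of $L$ are very large. The method also stores dense matrices of order $N$, so it does not replace the algorithm of [21] for large matrices with a few simple constraints. It remains open whether $\widetilde O(m+N)$ products suffice when only the $Q_i$ can be applied, and whether the term $\sqrt m\,N^{2+\zeta}$ can be removed.
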